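# A Linear Lower Bound for Switching between the Sparse BFGS Methods MCQN and NMCQN with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The sparse quasi-Newton methods MCQN and NMCQN both rest on positive definite matrix completion. The first keeps the sparsity of the Hessian and the second keeps the secant condition. Cheng, Dai and Diao asked how to choose adaptively between them. We determine the worst-case dependence on the dimension $n$ of every such choice, for the BFGS formula with exact line search on strictly convex quadratics. We construct quadratics with a chordal pattern whose condition number is bounded by a very large absolute constant. Started from the identity matrix, the two methods generate the same points for $6n/7-O(1)$ iterations and remove less than one percent of the initial error in the function value. Steepest descent and dense BFGS reach any fixed relative accuracy on these problems in a number of iterations independent of $n$. The same holds for a pattern inside a band of fixed width, if the initial matrix is a suitable preconditioner and the condition number is measured relative to it. An upper bound valid for every switching rule shows that the order $n$ is exact.

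**KEYWORDS:** Exact line search, Lower bound, Matrix completion, Quasi-Newton methods, Sparsity, Worst-case complexity.

## 1. Introduction

We study the quadratic problem

$$\min_{x\in R^n} f(x)=\tfrac12x^TAx+b^Tx, \tag{1}$$

where $A$ is symmetric and positive definite. Let $f_*$ be the optimal value, and write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS method searches along $-H_kg_k$ and revises $H_k$ by the formula

$$\mathrm{BFGS}(H,s,y)=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}. \tag{2}$$

With exact line search it reproduces the conjugate gradient method preconditioned by $H_0$ (Nazareth, 1979). Hence, if the ratio of the extreme eigenvalues of $H_0A$ is at most $\kappa$, then

$$f(x_k)-f_*\le 4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}(f(x_0)-f_*). \tag{3}$$

Steepest descent preconditioned by $H_0$ also has a rate that depends only on $\kappa$.

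For large problems one would like to use known zeros of the Hessian. The updates of Toint (1977) and Fletcher (1995) impose these zeros together with the secant condition. The MCQN method of Yamashita (2008) instead follows an ordinary update by a maximum determinant completion, which restores the zeros but loses the secant condition. Cheng, Dai and Diao (2012) reversed the two operations. Their method, NMCQN, takes its direction from the matrix that satisfies the secant condition. They reported good results for NMCQN with BFGS, and they left open how to combine the two methods by choosing one of them adaptively.

The theory of these methods is mostly local. Yamashita (2008) and Cheng *et al.* (2012) study superlinear convergence with the DFP formula, and Dai and Yamashita (2014) treat MCQN with Broyden's family. Dai and Yamashita (2011) give a global analysis of MCQN for uniformly convex functions of two variables. These papers do not say whether a bound independent of $n$, such as (3), survives the completion.

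The closest lower bound we know of is that of Knyazev and Lashuk (2007). They show that an adversarially varied preconditioner can slow flexible conjugate gradients down to the rate of steepest descent, which is still independent of $n$. With exact line search, NMCQN is a flexible conjugate gradient method, but it computes its own preconditioners. Ding *et al.* (2026) give a quadratic on which dense BFGS keeps the gradient norm constant for $n-1$ iterations. By (3), the condition number of such an example must grow with $n$.

We show that, for the BFGS formula with exact line search, no rule for choosing between MCQN and NMCQN has a convergence bound that depends only on $\kappa$. This includes rules that know $A$ and $b$. Section 2 describes a method containing all such rules. Section 3 bounds its iteration count by $O(n)$ when the accuracy and the spectral bounds on $H_0A$ are fixed. Section 4 constructs a cycle of eighteen iterations on which the two directions agree. Section 5 repeats the cycle to obtain an $\Omega(n)$ lower bound for a sufficiently large fixed $\kappa$. The last section discusses the scope of the results.

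## 2. The combined MCQN method

A *pattern* $F$ is a symmetric set of index pairs that contains the diagonal. A matrix *has pattern* $F$ if its entries outside $F$ vanish. We assume that $A$ has pattern $F$ and that the graph of $F$ is chordal.

For every positive definite $H$, there is exactly one positive definite matrix $H^S$ such that

$$H^S_{ij}=H_{ij}\ \text{ for }(i,j)\in F,\qquad (H^S)^{-1}\text{ has pattern }F. \tag{4}$$

It is the maximum determinant completion of the entries of $H$ on $F$ (Grone *et al.*, 1984). We write $B=H^{-1}$ and $B^S=(H^S)^{-1}$.

**Algorithm 2.1** *(Combined MCQN-BFGS)*

Step 1. Take $x_0$ and a positive definite $H_0$ whose inverse has pattern $F$. Set $k:=0$.

Step 2. Stop if $g_k=0$.

Step 3. Choose any $\theta_k\in[0,1]$ and put $M_k=(1-\theta_k)H_k+\theta_kH_k^S$.

Step 4. Set $x_{k+1}=x_k-\alpha_kM_kg_k$, where $\alpha_k$ minimizes $f$ along this line.

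Step 5. Set $H_{k+1}=\mathrm{BFGS}(H_k^S,s_k,y_k)$, increase $k$ by one and return to Step 2.

The choice $\theta_k\equiv0$ is NMCQN and the choice $\theta_k\equiv1$ is MCQN. Any adaptive combination produces some sequence $\{\theta_k\}$. We call an instance *$\kappa$-conditioned* if all eigenvalues of $H_0A$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

We need two elementary lemmas. The first describes the completion when a single pair is missing.

**Lemma 2.1** Suppose that $F$ omits only the pair $\{p,q\}$, and let $z$ be a third index. Then $H^S-H$ is a multiple of $e_pe_q^T+e_qe_p^T$, and

$$B^S_{pp}=B_{pp}-\frac{B_{pq}^2}{B_{qq}},\qquad B^S_{zp}=B_{zp}-\frac{B_{pq}B_{zq}}{B_{qq}},\qquad B^S_{zz}=B_{zz}+\frac{(B^S_{zp})^2}{B^S_{pp}}-\frac{B_{zp}^2}{B_{pp}}. \tag{5}$$

The same formulas hold with $p$ and $q$ exchanged.

**Proof.** The first assertion follows from (4). Let $K=\{p,q\}$ and let $O$ be the remaining indices. The completion preserves $H_{OO}$ and $H_{KO}$. By block inversion it preserves $B_{KK}^{-1}B_{KO}$ and $B_{OO}-B_{OK}B_{KK}^{-1}B_{KO}$. It replaces $B_{KK}^{-1}=H_{KK}-H_{KO}H_{OO}^{-1}H_{OK}$ by its diagonal part. Writing out these three statements gives (5). □

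The second lemma is the classical link between BFGS and conjugate gradients, in the normalization used later.

**Lemma 2.2** Let $G_l=M$ be positive definite. For $l\le k<m$, let $\alpha_k>0$ and $y_k=g_{k+1}-g_k$, and suppose that

$$s_k=-\alpha_kG_kg_k,\quad g_k^TG_kg_k=1,\quad g_{k+1}^Ts_k=0,\quad G_{k+1}=\mathrm{BFGS}(G_k,s_k,y_k).$$

Suppose also that $s_j^Ty_k=s_k^Ty_j$ for all $j,k$. Then, for $l\le j<k\le m$,

$$g_k^Ts_j=0,\qquad G_ky_j=s_j,\qquad G_k=\Pi_kM\Pi_k^T+\sum_{i=l}^{k-1}\frac{s_is_i^T}{\alpha_i}, \tag{6}$$

where $\Pi_k=I-\sum_{i=l}^{k-1}s_iy_i^T/\alpha_i$. Moreover, $G_mg_m-Mg_m$ is a multiple of $s_{m-1}$, and

$$Mg_k=\frac{s_{k-1}}{\alpha_{k-1}}-\frac{s_k}{\alpha_k},\qquad l\le k<m, \tag{7}$$

where the first term on the right is omitted for $k=l$.

**Proof.** We have $s_k^Ty_k=\alpha_k$. If (6) holds at some $k<m$, then $s_j^Ty_k=y_j^Ts_k=-\alpha_ks_j^Tg_k=0$ for $j<k$. Together with (2), this gives (6) at $k+1$.

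By (6), $G_kg_k=\Pi_kMg_k$. Thus $Mg_j\in\mathrm{span}(s_l,\dots,s_j)$, so that $g_k^TMg_j=0$ for $j<k$. Also $g_k^TMg_k=g_k^TG_kg_k$. It follows that

$$G_kg_k=Mg_k-(g_k^TG_kg_k)\,s_{k-1}/\alpha_{k-1},\qquad l<k\le m,$$

which proves the remaining assertions. □

## 3. Convergence analysis

We first bound the iteration count from above. The argument uses the function of Byrd and Nocedal (1989) in the form

$$D(P,Q)=\mathrm{tr}(PQ^{-1})-\ln\det(PQ^{-1})-n .$$

The variational properties behind the next lemma are due to Fletcher (1991) for BFGS and to Yamashita (2008) for the completion. For dense methods, rates of the type in Theorem 3.1 were obtained by Rodomanov and Nesterov (2021) and Jin *et al.* (2024).

**Lemma 3.1** Let $\Psi=D(H_0,A^{-1})$. Algorithm 2.1 satisfies

$$\sum_{j<k}\big[D(H_j,H_j^S)+D(H_j^S,H_{j+1})\big]+D(H_k,A^{-1})=\Psi. \tag{8}$$

**Proof.** For positive definite $P$ and $Q$,

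$$D(P,A^{-1})-D(P,Q)-D(Q,A^{-1})=\mathrm{tr}[(P-Q)(A-Q^{-1})].$$

For $(P,Q)=(H_j,H_j^S)$, the trace vanishes by (4). For $(P,Q)=(H_j^S,H_{j+1})$, it vanishes because $P-Q=s_jv^T+vs_j^T$ for some $v$, while $(A-Q^{-1})s_j=0$. Summation gives (8). □

**Theorem 3.1** For every choice of $\{\theta_k\}$, the iterates of Algorithm 2.1 on problem (1) satisfy

$$f(x_k)-f_*\le(36\Psi/k)^k\,(f(x_0)-f_*),\qquad k\ge1 .$$

For a $\kappa$-conditioned instance, $\Psi\le n\sqrt\kappa$.

**Proof.** Let $\ell(P,Q)$ be the least $\ell\ge0$ with $e^{-\ell}Q\preceq P\preceq e^{\ell}Q$. This is a metric. Since $e^t-1-t\ge t^2/(2+|t|)$, we have $\ell\le D+\sqrt{2D}$.

Put $\ell_j=\ell(H_j,H_j^S)+\ell(H_j^S,H_{j+1})$. As $H_0=H_0^S$, at most $2k$ terms in (8) are nonzero. The Cauchy–Schwarz inequality gives

$$\ell(H_0,A^{-1})\le\sum_{j<k}\ell_j+\ell(H_k,A^{-1})\le\Lambda:=\Psi+2\sqrt{k\Psi}.$$

Because $y_j^TH_{j+1}g_{j+1}=s_j^Tg_{j+1}=0$, the vector $g_{j+1}$ has the least $H_{j+1}$-norm on the line $g_j+ty_j$. At $t=1/\alpha_j$ this line passes through $(I-B_{j+1}M_j)g_j$. Both $M_j$ and $H_j$ are within distance $\ell_j$ of $H_{j+1}$. Therefore

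$$g_{j+1}^TH_{j+1}g_{j+1}\le(e^{\ell_j}-1)^2g_j^TH_{j+1}g_j\le\ell_j^2e^{3\ell_j}g_j^TH_jg_j .$$

Multiply these inequalities and use $f(x_j)-f_*=\frac12g_j^TA^{-1}g_j$. By the arithmetic–geometric mean inequality,

$$f(x_k)-f_*\le(\Lambda/k)^{2k}e^{4\Lambda}(f(x_0)-f_*).$$

If $k\ge36\Psi$, then $\Lambda/k\le\frac{13}{6}\sqrt{\Psi/k}\le\frac{13}{36}$, and the bound follows from $(13/6)^2e^{13/9}<36$. If $k<36\Psi$, it follows from $f(x_k)\le f(x_0)$. Finally, $t-\ln t-1\le\sqrt\kappa$ on $[\kappa^{-1/2},\kappa^{1/2}]$. □

## 4. A cycle of eighteen iterations

We now construct steps and gradients, and define the objective function afterwards. Repeating a prescribed cycle on a shrinking scale is familiar from counterexamples such as that of Dai (2002). Revealing one new coordinate per iteration is the device of Nemirovski and Yudin (1983).

The idea is to keep one component of the gradient, with index $z$, equal to a constant $\gamma$. Each BFGS update then lowers $B_{zz}$ by $\gamma^2/g_k^TH_kg_k$, so the dense method cannot continue in this way for long. We arrange two completions whose net effect is to raise $B_{zz}$ by more than the whole cycle lowers it. Both occur when they have no effect on the current search direction.

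In this section the space is $R^{22}$, with indices $J=\{z,p,q\}$ and $0,1,\dots,18$. The pattern omits only $\{p,q\}$. Put

$$Z_k=\mathrm{span}(e_z,e_p,e_q,e_0,\dots,e_{k-1}).$$

The parameters are small numbers $\varepsilon,\gamma>0$, together with $\tau\in[0,2]$, $c\in[0,1]$ and $\eta_{18}\in[0,1]$. Let $R=1/(2\gamma)$ and $\eta_0=\sqrt{1-\gamma^2}$, and start from

$$B_0=I+R^2e_qe_q^T,\qquad g_0=\gamma e_z+\eta_0e_0 .$$

The stepsizes are

$$\alpha_0=\alpha_1=R^4,\qquad\alpha_4=\alpha_{12}=\tfrac12,\qquad\alpha_k=1\ \text{ for the other }k\le17 .$$

The components of $g_k$ in $J$ will be $(\gamma,\pi_k,\chi_k)$, as given in Table 1.

**Table 1.** Prescribed components of the gradients

| Phase | $k$ | $\pi_k$ | $\chi_k$ |
|---|---|---|---|
| 1 | $0,\dots,4$ | $(0,0,0,\varepsilon,\varepsilon)$ | $(0,-R,0,0,\varepsilon)$ |
| 2 | $5,\dots,12$ | $\varepsilon\,(0,0,0,1,1,0,1,1)$ | $\tau\varepsilon\,(0,1,0,0,0,0,0,-1)$ |
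| 3 | $13,\dots,18$ | $(0,0,0,0,0,0)$ | $c\gamma\,(0,1,-1,2,0,1)$ |

For $k=0,\dots,17$, set $s_k=-\alpha_kH_kg_k$. Let $\bar g_{k+1}$ be the vector of $Z_{k+1}$ that has the prescribed components in $J$ and satisfies

$$s_k^T\bar g_{k+1}=0,\qquad s_j^T(\bar g_{k+1}-g_k)=y_j^Ts_k\quad(j<k). \tag{9}$$

Then put $g_{k+1}=\bar g_{k+1}+\eta_{k+1}e_{k+1}$ and $H_{k+1}=\mathrm{BFGS}(H_k^S,s_k,y_k)$, where

$$\eta_{k+1}=\big(1-\bar g_{k+1}^TH_k^S\bar g_{k+1}\big)^{1/2}\qquad(k\le16). \tag{10}$$

These rules are well defined as long as the radicands in (10) are positive. Indeed, by induction, $H_k$ and $H_k^S$ act as the identity on $Z_{k+1}^\perp$. For $k\ge1$, the vectors $H_kg_k$ and $H_{k-1}^Sg_k$ differ by a multiple of $s_{k-1}$, so $s_k\in-\alpha_k\eta_ke_k+Z_k$. Thus $e_z,e_p,e_q,s_0,\dots,s_k$ is a basis of $Z_{k+1}$, and (9) has a unique solution. For $j,k\le17$, the construction gives

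$$g_k^TH_kg_k=1,\qquad g_{k+1}^Ts_k=0,\qquad s_k^Ty_k=\alpha_k,\qquad s_j^Ty_k=s_k^Ty_j. \tag{11}$$

**Lemma 4.1** As long as the construction is defined, $H_k^Sg_k=H_kg_k$ and

$$B_{k+1}=B_k^S-g_kg_k^T+y_ky_k^T/\alpha_k. \tag{12}$$

Moreover, $H_k^S=H_k$ unless $k\in\{5,13\}$.

**Proof.** We have $H_0^S=H_0$. If $H_k^Sg_k=H_kg_k$, then $B_k^Ss_k=-\alpha_kg_k$, and (12) is the inverse form of (2). Hence

$$(B_{k+1})_{pq}=-\pi_k\chi_k+(\pi_{k+1}-\pi_k)(\chi_{k+1}-\chi_k)/\alpha_k .$$

By Table 1 this vanishes unless $k+1\in\{5,13\}$. In those two cases $\pi_{k+1}=\chi_{k+1}=0$, so $(H_{k+1}^S-H_{k+1})g_{k+1}=0$ by Lemma 2.1. □

Lemma 2.2 therefore applies to each phase, with $M=H_l^S$ and $(l,m)=(0,5)$, $(5,13)$ or $(13,18)$.

Let $X=[e_p,e_q,s_0,\dots,s_{17}]$ and $h=H_{18}e_{18}$. Let $\Gamma$ be the symmetric $20\times20$ matrix whose leading $2\times2$ block is the identity and whose last eighteen columns are $X^Ty_0,\dots,X^Ty_{17}$. Such a matrix exists by (11).

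**Lemma 4.2** For all sufficiently small $\varepsilon$ and $\gamma$, uniformly in $\tau$, $c$ and $\eta_{18}$, the radicands in (10) are positive, $\Gamma$ is positive definite and $e_z^TB_2h$ is bounded.

**Proof.** The first two steps can be computed directly. We find

$$\bar g_1=\gamma e_z-Re_q-\frac{\gamma^2}{\eta_0}e_0,\qquad\eta_1^2=1-\frac{\gamma^2}{1-\gamma^2}-\frac1{1+4\gamma^2}=3\gamma^2+O(\gamma^4).$$

By (9), $\bar g_2$ is orthogonal to $s_0$ and $s_1$, and hence to $H_0g_0$ and $H_0g_1$. Thus

$$\bar g_2=\gamma e_z-\frac{\gamma^2}{\eta_0}e_0-\frac{\gamma^2}{\eta_0^2\eta_1}e_1=O(\gamma).$$

So the first two radicands are positive. By (12),

$$(B_2)_{JJ}=\begin{pmatrix}1-2\gamma^2&0&\frac12\\0&1&0\\\frac12&0&1+8\gamma^2\end{pmatrix}. \tag{13}$$

Denote its positive definite limit as $\gamma\to0$ by $B_*$.

To treat the later steps, let

$$W=[e_z,\ e_p,\ e_q,\ s_0/\sqrt{\alpha_0},\ s_1/\sqrt{\alpha_1},\ -s_2,\ e_3,\dots,e_{18}],$$

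and change variables by $s\mapsto W^{-1}s$, $g\mapsto W^Tg$, $B\mapsto W^TBW$. The matrix $W$ fixes $e_z,e_p,e_q$, preserves $Z_3$ and is the identity on $Z_3^\perp$. Hence the completion and the rules (9) and (10) keep their form for $k\ge2$.

In the original variables, $B_2s_j=y_j$ for $j=0,1$ and $B_2s_2=-g_2$. The components of $y_j/\sqrt{\alpha_j}$ in $J$ are at most $1/R$ in absolute value for these $j$. It follows that, in the new variables,

$$g_2=\gamma e_z+e_2,\qquad B_2\to\mathrm{diag}(B_*,I)\quad(\gamma\to0).$$

The first two steps enter (9) only through the pairs $(s_j,y_j)/\sqrt{\alpha_j}$, which have become $(e_j,B_2e_j)$. All data for the remaining sixteen steps therefore have limits as $(\varepsilon,\gamma)\to0$.

Run these steps from the limiting data. All prescribed components in $J$ are then zero, and the block $B_*$ is never changed. Inductively $g_k=e_k$, and $H_ky_j=s_j$ and $s_j^Tg_k=0$ for $j<k$, where the pairs with $j=0,1$ are normalized as above. So (9) gives $\bar g_{k+1}=0$. Every radicand is $1$, and $s_j^Ty_k=0$ for $j\ne k$.

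Each of these finitely many steps is continuous in its data near the limit, and $(\tau,c,\eta_{18})$ ranges over a compact set. Hence the remaining radicands tend uniformly to $1$. After its rows and columns belonging to $s_k$ are divided by $\sqrt{\alpha_k}$, the matrix $\Gamma$ tends to $I$. Finally, $e_z^TB_2H_{18}e_{18}$ is unchanged by the change of variables, so it stays bounded. □

The next lemma produces the growth of $B_{zz}$.

**Lemma 4.3** Fix a sufficiently small $\varepsilon>0$. There is $\rho_0<1$ such that, for every sufficiently small $\gamma>0$, one can choose $\tau\in[0,2]$, $c\in(0,1)$ and $\rho\in(0,\rho_0]$ with

$$(B_{18}e_z)_J=\rho^{-2}(1,0,c)^T. \tag{14}$$

These choices do not depend on $\eta_{18}$.

**Proof.** By (5) and (12), the blocks $(B_k)_{JJ}$ for $k\ge2$ are determined by (13), the stepsizes and Table 1. They are continuous in the parameters, including at $\gamma=0$. We first compute them at $\gamma=0$, where (12) does not change row $z$.

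At $k=5$,

$$(B_{pp},B_{pq},B_{qq})=(1+\varepsilon^2,\ \varepsilon^2,\ 1+2\varepsilon^2),\qquad(B_{zz},B_{zp},B_{zq})=(1,0,\tfrac12).$$

The completion gives diagonal entries $a_p,a_q=1+O(\varepsilon^2)$ at $p,q$, and the row

$$(B^S_{zz},B^S_{zp},B^S_{zq})=\Big(1+\frac{r^2}{a_p},\ r,\ \frac12\Big),\qquad r=-\frac{\varepsilon^2}{2+4\varepsilon^2}.$$

Summing (12) over the second phase, we obtain at $k=13$

$$(B_{pp},B_{pq},B_{qq})=(a_p+\varepsilon^2,\ -\tau\varepsilon^2,\ a_q+3\tau^2\varepsilon^2).$$

Write $(\beta,\beta_p,\beta_q)$ for the components of $B^S_{13}e_z$ in $J$. By (5),

$$\beta_p=r+\frac{\tau\varepsilon^2}{2(a_q+3\tau^2\varepsilon^2)},\qquad\beta_q=\frac12+O(\varepsilon^4),\qquad\beta\ge1+r^2\Big(\frac1{a_p}-\frac1{a_p+\varepsilon^2}\Big)>1 .$$

For small $\varepsilon$, the number $\beta_p$ is negative at $\tau=0$ and positive at $\tau=2$.

Now let $\gamma>0$ be small. The sign change persists, so we can choose $\tau$ with $\beta_p=0$. Uniformly in $\tau$, we also have $\beta_q\in(\frac14,\frac34)$ and $\beta-5\gamma^2\ge\rho_0^{-2}$, for some $\rho_0<1$ independent of $\gamma$. Summing (12) over the third phase gives

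$$(B_{18}e_z)_J=(\beta-5\gamma^2,\ 0,\ \beta_q-2c\gamma^2)^T .$$

Thus (14) holds with $c=\beta_q/(\beta-3\gamma^2)$ and $\rho=(\beta-5\gamma^2)^{-1/2}$. □

The two completions disturb the earlier secant equations. The sequences in Table 1 were chosen so that this disturbance is not passed on to the next cycle.

**Lemma 4.4** Choose the parameters as in Lemma 4.3, and put $\eta_{18}=\rho\eta_0$. Then

$$\bar g_{18}=\gamma\rho^2B_{18}e_z,\qquad y_k^Th=0\quad(0\le k\le17). \tag{15}$$

If $\gamma$ is sufficiently small, then also $|e_0^Th|<1$.

**Proof.** Let $U_1,U_2,U_3$ be the spans of the steps in the three phases, and let $V=\mathrm{span}(e_p,e_q)$. Define a linear map $Y$ on $U_1+U_2+U_3$ by $Ys_k=y_k$. Then $e_z^TYu=0$, and $s_k^TYu=y_k^Tu$ by (11).

Consider a phase $(l,m)$ with $M=H_l^S$, and a combination $u$ of earlier steps. Put

$$v=MYu-u,\qquad\omega_k=g_k^Tu,\qquad\Delta_k=(\omega_{k+1}-\omega_k)/\alpha_k,$$

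with the convention $\Delta_{l-1}=0$. By (7), $g_k^TMYu=\Delta_{k-1}-\Delta_k$. Equivalently,

$$\Delta_k-\Delta_{k-1}+\omega_k=-g_k^Tv,\qquad l\le k<m. \tag{16}$$

This recurrence determines $\omega_{l+1},\dots,\omega_m$ from $\omega_l$ and the right-hand side.

*The second phase.* Let $u\in U_1$. By (6), $\omega_5=0$ and $H_5Yu=u$, so $v\in V$. The right-hand side of (16) is therefore a combination of

$$(0,0,0,1,1,0,1,1)\quad\text{and}\quad(0,1,0,0,0,0,0,-1).$$

Substitution shows that the corresponding solutions $(\omega_5,\dots,\omega_{13})$ are

$$(0,0,0,0,1,2,1,0,0)\quad\text{and}\quad(0,0,1,1,0,-1,-1,0,0).$$

Hence $g_{13}^Tu=0$ and $\Delta_{12}=0$. In particular, $\Pi_{13}^TYu=Yu-\sum_{k=5}^{11}\Delta_ky_k$. By (7), $H_5^Sy_k\in U_2$ for $5\le k\le11$. So (6) gives $H_{13}Yu\in u+U_2+V$.

For $u\in U_2$, (6) gives $g_{13}^Tu=0$ and $H_{13}Yu=u$. From now on let $M=H_{13}^S$. We have shown that

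$$g_{13}\perp U_1+U_2,\qquad(MY-I)U_2\subset V,\qquad(MY-I)U_1\subset U_2+V. \tag{17}$$

*The third phase.* Introduce three sequences indexed by $k=13,\dots,18$:

$$\sigma^0=(0,1,-1,2,0,1),\qquad\sigma^1=(0,0,1,0,1,1),\qquad\sigma^2=(0,0,0,1,1,1).$$

For $i=0,1$, the sequence $\sigma^{i+1}$ solves (16) with right-hand side $\sigma^i$. For $v\in V$, the sequence $(g_k^Tv)$ is a multiple of $\sigma^0$. Apply (17), first to $U_2$ and then to $U_1$. For each $u\in U_1+U_2$ we obtain numbers $a,a'$ with

$$(-g_k^Tv)=a\sigma^0+a'\sigma^1,\qquad(\omega_k)=a\sigma^1+a'\sigma^2 .$$

The last entries of these sequences show that

$$g_{18}^TMYu=\omega_{18}+g_{18}^Tv=0,\qquad s_{17}^TYu=\Delta_{17}=0. \tag{18}$$

*Proof of (15).* By (12), $B_{18}e_z=M^{-1}e_z-\gamma\sum_{k=13}^{17}g_k$. This vector lies in $Z_{18}$. For $u\in U_1+U_2$ it satisfies

$$(B_{18}e_z)^TMYu=e_z^TYu+\gamma\Delta_{17}=0 .$$

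For $u\in U_3$, (6) gives $g_{18}^Tu=0$ and $e_z^TB_{18}u=e_z^TYu=0$.

Together with (14) and (18), this shows that $\bar g_{18}-\gamma\rho^2B_{18}e_z$ is orthogonal to $e_z$, $V$, $MY(U_1+U_2)$ and $U_3$. By (17), these span $Z_{18}$. The vector itself lies in $Z_{18}$, so it is zero.

Next, $H_{18}g_{18}$ differs from $Mg_{18}$ by a multiple of $s_{17}$. It is therefore orthogonal to $y_0,\dots,y_{12}$ by (18). It is orthogonal to $y_{13},\dots,y_{17}$ by (6). Since $H_{18}g_{18}=\gamma\rho^2e_z+\eta_{18}h$ and $y_k^Te_z=0$, we get $y_k^Th=0$ for all $k$.

*The last assertion.* By (15), $\bar g_{18}^Th=0$, so $g_k^Th=g_{18}^Th=\eta_{18}\,e_{18}^Th$ for all $k$. Formula (2) gives $h=e_{18}-\eta_{18}s_{17}$, so $e_{18}^Th=1$. Taking $k=0$, and using $B_2e_z=e_z-\gamma(g_0+g_1)$, we find

$$e_0^Th=\rho-\frac{\gamma}{\eta_0}e_z^Th,\qquad e_z^Th=e_z^TB_2h+2\gamma\eta_{18}.$$

The second quantity is bounded by Lemma 4.2, and $0<\rho\le\rho_0<1$. Hence $|e_0^Th|<1$ for small $\gamma$. □

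We now fix all parameters, so that they are absolute constants. We also rescale the variable $q$ so that $H_0=I$. This respects the pattern and multiplies one row and the corresponding column of $\Gamma$ by a positive number. Put $w=\rho B_{18}e_z$, and mark the iterates of the cycle by hats.

Besides (11) and Lemma 4.1, we will use the following properties.

**(P1)** The vector $e_z$ and the columns of $X$ form a basis of $e_{18}^\perp$. The matrix $\Gamma$ is positive definite, $\Gamma_{12}=0$, and its last eighteen columns are the vectors $X^T\hat y_k$.

**(P2)** $\hat H_0=I$, $\hat g_0=\gamma e_z+\eta_0e_0$ and $\hat g_{18}=\rho(\gamma w+\eta_0e_{18})$, with $0<\rho<1$.

**(P3)** $\hat H_{18}w=\rho e_z$, $w_z=1/\rho$, $w_p=w_{18}=0$ and $w_q\ne0$.

**(P4)** $\hat H_{18}e_{18}=h$, $h_{18}=1$, $|h_0|<1$, $w^Th=0$, and $\hat y_k^Th=\hat y_k^Te_z=0$ for all $k$.

## 5. The lower bound

We join $N$ copies of the cycle in dimension $n=21N+2$. The indices are $z$, the numbers $0,\dots,18N$, and $p_j,q_j,t_j$ for $0\le j<N$. The indices $t_j$ are needed only for the banded version.

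Let $F$ contain all pairs except $\{p_j,q_j\}$ and $\{p_i,p_j\}$ with $i\ne j$. Its graph consists of a clique, an independent set and edges between them, so it is chordal.

Define $n\times22$ matrices $L_j$ and $T_j$ as follows. Both send $e_p$ to $e_{p_j}$, $e_q$ to $e_{q_j}$, and $e_i$ to $e_{18j+i}$ for $1\le i\le18$. Their other columns are

$$L_je_z=w^j,\qquad L_je_0=e_{18j},\qquad T_je_z=\rho^je_z,\qquad T_je_0=h^j,$$

where the vectors $w^j$ and $h^j$ are given by

$$w^0=e_z,\qquad h^0=e_0,\qquad w^{j+1}=L_jw,\qquad h^{j+1}=T_jh .$$

By (P3), $w^j$ is supported on $z$, the $q_i$ with $i<j$, and the numbered indices below $18j$. Also $w^j_z=\rho^{-j}$. By (P4), $h^j$ is supported on $z$, the $p_i,q_i$ with $i<j$, and the numbered indices up to $18j$. Also $h^j_{18j}=1$. These facts and $w^Th=0$ give, by induction,

$$L_j^TT_j=I. \tag{19}$$

We define the Hessian through the expansion

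$$x=\lambda e_z+\sum_{j<N}T_jX\xi_j+\nu h^N+\sum_{j<N}\phi_j(e_{t_j}-\rho^je_z), \tag{20}$$

where $\xi_j\in R^{20}$ and $\lambda,\nu,\phi_j$ are scalars. Let $x_{[j]}\in R^{21}$ be the restriction of $x$ to the indices $p_j,q_j,18j,\dots,18j+18$. Let $X'$ and $h'$ be $X$ and $h$ with row $z$ deleted.

**Lemma 5.1** Every $x\in R^n$ has a unique expansion (20). The Euclidean norms of $x$ and of $(\lambda,\xi,\nu,\phi)$ are equivalent, with constants independent of $N$. Moreover, $\nu=x_{18N}$, $\phi_j=x_{t_j}$, and

$$x_{[j]}=X'\xi_j+x_{18j+18}\,h', \tag{21}$$

$$\lambda=x_z+\sum_{j<N}\big(\rho^jx_{t_j}-e_z^TT_jX\xi_j\big)-h_z^Nx_{18N}. \tag{22}$$

**Proof.** Suppose that $x$ is given by (20). Restrict each term to the indices of $x_{[j]}$. The matrix $T_iX$ restricts to zero for $i<j$ and to $X'$ for $i=j$. For $i>j$, the vector $h^i$ restricts to $(h_0)^{i-j-1}h'$, so the columns of $T_iX$ restrict to multiples of $h'$. The last row of $X'$ is zero and $h_{18}=1$. This proves (21). The other formulas are read from the entries $18N$, $t_j$ and $z$ of (20).

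By (P1), $[X',h']$ is a fixed nonsingular matrix. So $x$ determines all coefficients, and $\|(\xi,\nu,\phi)\|\le C\|x\|$. Here and below $C$ denotes constants independent of $N$. There are $n$ coefficients, so every $x$ has an expansion.

Conversely, (21) gives $x_{18j}=e_0^TX\xi_j+h_0x_{18j+18}$. Since $|h_0|<1$, the sequence $(x_{18j})_j$ has norm at most $C\|(\xi,\nu)\|$. By (21) again, the entries of $x$ other than $x_z$ have norm at most $C\|(\xi,\nu,\phi)\|$.

Finally, $h_z^{j+1}=h_0h_z^j+\rho^jh_z$. Hence the numbers $\|e_z^TT_j\|^2=\rho^{2j}+(h_z^j)^2$ have a bounded sum, and $h_z^N$ is bounded. By (22), $|x_z-\lambda|\le C\|(\xi,\nu,\phi)\|$. This proves the equivalence of the norms. □

For $\mu>0$, define the symmetric matrix $A$ by

$$x^TAx=\mu\lambda^2+\sum_{j<N}\big(\xi_j^T\Gamma\xi_j+\phi_j^2\big)+\nu^2. \tag{23}$$

By Lemma 5.1, its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$ for some $\kappa$ that depends only on $\mu$. The vectors $e_{p_j}$ and $e_{q_j}$ are the first two columns of $T_jX$. Hence $A_{p_jq_j}=\Gamma_{12}=0$, and $A_{p_ip_j}=0$ for $i\ne j$. Thus $A$ has pattern $F$.

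For every $x$, (P1), (P4) and (21) give

$$x^TAT_j\hat s_k=\xi_j^TX^T\hat y_k=(X\xi_j+x_{18j+18}h)^T\hat y_k=x^TL_j\hat y_k .$$

Therefore

$$AT_j\hat s_k=L_j\hat y_k. \tag{24}$$

**Lemma 5.2** Apply Algorithm 2.1 with this $A$ and $F$, and with $b=\gamma e_z+\eta_0e_0$, $x_0=0$ and $H_0=I$. For every choice of $\{\theta_k\}$, and for $0\le j<N$ and $0\le k<18$,

$$g_{18j+k}=\rho^jL_j\hat g_k,\qquad s_{18j+k}=\rho^jT_j\hat s_k. \tag{25}$$

At each of these iterations the MCQN and NMCQN directions coincide.

**Proof.** We show by induction on $j$ that, at iteration $l=18j$,

$$g_l=\rho^jL_j\hat g_0,\qquad H_l^S=H_l,\qquad H_lL_j=T_j, \tag{26}$$

and that $H_l$ fixes $e_i$ for $i>18j$ and fixes $e_{p_i},e_{q_i}$ for $i\ge j$. This is clear for $j=0$.

Assume it for $j$. For a positive definite $22\times22$ matrix $G$, put

$$E(G)=H_l+T_j(G-I)T_j^T .$$

By (19) and (26), $H_l^{1/2}L_j$ has orthonormal columns. It follows that $E(G)$ is positive definite and

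$$E(G)L_j=T_jG,\qquad E(G)^{-1}=B_l+L_j(G^{-1}-I)L_j^T. \tag{27}$$

Let $G^S$ be the completion for the pattern of Section 4. The difference $E(G^S)-E(G)$ is supported on the pair $\{p_j,q_j\}$. We also have

$$L_j^Te_{p_j}=e_p,\qquad L_j^Te_{q_j}=e_q,\qquad L_j^Te_{p_i}=0\quad(i\ne j).$$

So $E(G^S)^{-1}$ has pattern $F$ by (27). The uniqueness in (4) gives $E(G)^S=E(G^S)$.

Suppose that $H_{l+k}=E(\hat H_k)$ and $g_{l+k}=\rho^jL_j\hat g_k$, as is true for $k=0$. By (27) and Lemma 4.1,

$$H_{l+k}g_{l+k}=H^S_{l+k}g_{l+k}=\rho^jT_j\hat H_k\hat g_k .$$

Thus $\rho^jT_j\hat s_k$ is a step along the search direction, whatever $\theta_{l+k}$ is. By (24), it leads to the gradient $\rho^jL_j\hat g_{k+1}$. By (11) and (19), this gradient is orthogonal to the step. So the exact line search takes this step. Substitution in (2), using (19) and (27), gives $H_{l+k+1}=E(\hat H_{k+1})$.

After eighteen steps, (P2)–(P4) and (27) yield

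$$g_{l+18}=\rho^{j+1}(\gamma w^{j+1}+\eta_0e_{18j+18}),\qquad H_{l+18}w^{j+1}=\rho^{j+1}e_z,\qquad H_{l+18}e_{18j+18}=h^{j+1}.$$

The later coordinate vectors are annihilated by $T_j^T$, so they remain fixed. Also $H^S_{l+18}=H_{l+18}$ by Lemma 4.1. This completes the induction. □

We can now state the main result.

**Theorem 5.1** For every $\delta\in(0,1)$ there is a constant $\kappa$ with the following property. Let $n\ge23$ and $m=18\lfloor(n-2)/21\rfloor$. There is a $\kappa$-conditioned instance of (1) in $R^n$, with a chordal pattern and $H_0=I$, on which the points $x_0,\dots,x_m$ of Algorithm 2.1 do not depend on $\{\theta_k\}$ and satisfy

$$f(x_m)-f_*>(1-\delta)\,(f(x_0)-f_*). \tag{28}$$

**Proof.** Let $N=\lfloor(n-2)/21\rfloor$ and take the instance of Lemma 5.2. An exact step lowers $f$ by $\frac12s^Ty$. By (11), (19) and (25),

$$f(x_0)-f(x_m)=\frac12\sum_{j<N}\rho^{2j}\sum_{k=0}^{17}\alpha_k<C_0:=\frac{\sum_{k=0}^{17}\alpha_k}{2(1-\rho^2)},$$

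and $C_0$ is an absolute constant. On the other hand, $A_{zz}=\mu$ and $b_z=\gamma$. Minimizing along $e_z$ gives $f(x_0)-f_*\ge\gamma^2/(2\mu)$.

The choice $\mu=\delta\gamma^2/(2C_0)$ gives (28), and $\kappa$ depends only on $\mu$. If $n>21N+2$, add isolated variables that start at zero and contribute $\frac12x_i^2$ to $f$. They never move. □

The pattern in Theorem 5.1 has a large clique. A change of variables makes it sparse, at the price of replacing the identity by another initial matrix.

**Theorem 5.2** Theorem 5.1 remains true, with the same $\kappa$, if the requirement $H_0=I$ is replaced by the requirement that the chordal pattern lie in the band $|i-j|\le23$. The inverse of $H_0$ has this pattern, as Algorithm 2.1 requires.

**Proof.** It suffices to treat $n=21N+2$. Define linear functions of $x$ by

$$\zeta_j=(w^j)^Tx,\qquad\lambda_0=\zeta_0=x_z,\qquad\lambda_{j+1}=\lambda_j+\rho^jx_{t_j}-e_z^TT_jX\xi_j .$$

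Then $L_j^Tx=(\zeta_j,x_{[j]})$ and $\zeta_{j+1}=w^TL_j^Tx$. By (21), $\xi_j$ depends only on $x_{[j]}$. Since $w_q\ne0$, we may use $\zeta_{j+1}$ and $\lambda_{j+1}$ as variables in place of $x_{q_j}$ and $x_{t_j}$. Both replaced variables are linear functions of the variables in

$$C_j'=\{\zeta_j,\ \lambda_j,\ x_{18j},\dots,x_{18j+17},\ x_{p_j},\ \zeta_{j+1},\ \lambda_{j+1},\ x_{18j+18}\}.$$

In the displayed order, each $C_j'$ consists of at most 24 consecutive variables.

Let $F'$ be the union of the sets $C_j'\times C_j'$, with the pairs $\{x_{p_j},\zeta_{j+1}\}$ removed. It lies in the required band. The neighbours of each $x_{p_j}$ form a clique, and deleting these vertices leaves an interval graph. So $F'$ is chordal.

By (22), $\lambda=\lambda_N-h_z^Nx_{18N}$. Thus every term of (23) depends only on the variables of one set $C_j'$. The same is true of the terms of $x^TB_k^Sx$ for $k\le m$, because by (27) this form is $\|x\|^2$ plus quadratic forms in the vectors $L_j^Tx$.

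In the new variables, $e_{p_j}$ is still a coordinate vector. The vector $e_{q_j}$ has nonzero coordinates only at the $\zeta_i$ with $i>j$, and its coordinate at $\zeta_{j+1}$ is $w_q\ne0$. Of these variables, only $\zeta_{j+1}$ shares a set with $x_{p_j}$. The relations

$$e_{p_j}^TAe_{q_j}=e_{p_j}^TB_k^Se_{q_j}=0$$

therefore show that the transformed $A$ and $B_k^S$ have pattern $F'$.

Each $H_k^S-H_k$ is a multiple of some $e_{p_j}e_{q_j}^T+e_{q_j}e_{p_j}^T$, so after the transformation it vanishes on $F'$. By (4), the transformed $H_k^S$ is the completion of the transformed $H_k$ for $F'$. Formula (2) and the exact line search commute with linear changes of variables. Hence the transformed run is the run of Algorithm 2.1 for $F'$. The function values and the eigenvalues of $H_0A$ are unchanged. □

**Corollary 5.1** There is an absolute constant $\kappa_0$ such that the following holds for every fixed $\kappa\ge\kappa_0$ and every fixed $\epsilon_f\in(0,0.99]$. For every rule for choosing $\theta_k$, the worst-case number of iterations that Algorithm 2.1 needs to reach $f(x_k)-f_*\le\epsilon_f(f(x_0)-f_*)$, over $\kappa$-conditioned instances in $R^n$, is $\Theta(n)$. This remains true under either one of the restrictions $H_0=I$ and $F\subset\{(i,j):|i-j|\le23\}$.

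**Proof.** Theorems 5.1 and 5.2 with $\delta=0.01$ give the lower bound. By Theorem 3.1, any $k\ge\max\{72n\sqrt\kappa,\log_2(1/\epsilon_f)\}$ suffices. □

## 6. Conclusions and discussion

With the BFGS formula and exact line search, no adaptive choice between MCQN and NMCQN recovers the dimension-free convergence that dense BFGS and steepest descent have on quadratics. For large fixed $\kappa$, the worst-case iteration count of every such choice has order $n$. In the examples the two methods offer the same direction, and the delay comes from the matrix recursion that they share. A dimension-free guarantee for all chordal patterns therefore needs a further change, such as a safeguard on that recursion.

Exact steps on a quadratic satisfy the Wolfe conditions used by Cheng *et al.* (2012). The lower bound thus applies to any guarantee stated for all Wolfe steps. Also, (28) is strict and $(\theta_0,\dots,\theta_{m-1})$ ranges over a compact set. For each $n$, the inequality therefore survives sufficiently small perturbations of the data within the pattern, for all rules at once. In particular, it holds for some $A$ whose entries on the pattern are all nonzero.

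The constant $\kappa$ comes from a limiting argument and is very large, so the results do not conflict with the good performance reported on test problems. Theorem 5.1 has $H_0=I$ but a pattern with a large clique. Theorem 5.2 has a pattern inside a fixed band, but it controls only the spectrum of $H_0A$, not that of $A$. We do not know whether both features can be obtained together. We have not treated tridiagonal patterns, unit stepsizes or the DFP formula.

## 7. References

BYRD, R.H. and NOCEDAL, J. 1989. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, **26**: 727-739.

CHENG, M., DAI, Y.H. and DIAO, R. 2012. A new sparse quasi-Newton update method. *SQU Journal for Science*, **17**(1): 30-43.

DAI, Y.H. 2002. Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, **13**: 693-701.

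DAI, Y.H. and YAMASHITA, N. 2011. Convergence analysis of sparse quasi-Newton updates with positive definite matrix completion for two-dimensional functions. *Numerical Algebra, Control and Optimization*, **1**: 61-69.

DAI, Y.H. and YAMASHITA, N. 2014. Analysis of sparse quasi-Newton updates with positive definite matrix completion. *Journal of the Operations Research Society of China*, **2**: 39-56.

DING, L., JIN, Q., YANG, J. and ZHOU, B. 2026. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.

FLETCHER, R. 1991. A new variational result for quasi-Newton formulae. *SIAM Journal on Optimization*, **1**: 18-21.

FLETCHER, R. 1995. An optimal positive definite update for sparse Hessian matrices. *SIAM Journal on Optimization*, **5**: 192-218.

GRONE, R., JOHNSON, C.R., SÁ, E.M. and WOLKOWICZ, H. 1984. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, **58**: 109-124.

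JIN, Q., JIANG, R. and MOKHTARI, A. 2024. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267.

KNYAZEV, A.V. and LASHUK, I. 2007. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, **29**: 1267-1280.

NAZARETH, L. 1979. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. *SIAM Journal on Numerical Analysis*, **16**: 794-800.

NEMIROVSKI, A.S. and YUDIN, D.B. 1983. *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

RODOMANOV, A. and NESTEROV, Y. 2021. New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, **188**: 744-769.

TOINT, Ph.L. 1977. On sparse and symmetric matrix updating subject to a linear equation. *Mathematics of Computation*, **31**: 954-961.

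YAMASHITA, N. 2008. Sparse quasi-Newton updates with positive definite matrix completion. *Mathematical Programming*, **115**: 1-30.
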